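\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\ol}{\overline}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\steer}{\rightsquigarrow}
\newcommand\demo{\leavevmode\unskip\nobreak\hfill\quad$\triangleleft$}

\begin{document}

\begin{frontmatter}
\title{On the Hierarchical Control of Accessible Systems in Dimension Three and Higher: Existence of In-Block Controllable Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
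Hierarchical hybrid control in the sense of Caines and Wei starts from a finite partition of the state space into in-block controllable (IBC) blocks. We study when such partitions exist. For an affine system with $n$ states and $m$ inputs, we first show that two polytopes which are IBC with uniformly bounded inputs can be adjacent only if $\rank[B~AB]=n$ and $2m>n$. Our main result is that such obstructions disappear for general blocks. For every locally accessible nonlinear system with $n\geq 3$, a finite cover of a compact set by open IBC sets can be shrunk to an IBC partition of a neighborhood of that set. The number of regions and the input constraints are unchanged, the transition graph is the intersection graph of the cover, and the walls have Hausdorff dimension at most $n-1$. For analytic control-affine systems with the Lie rank condition, unconstrained inputs and a nowhere vanishing input vector field, the walls can be made piecewise analytic; the inputs are then uniformly bounded in $L^1$, though not necessarily in amplitude. It follows, for locally accessible systems with $n\geq3$, that the IBC partitions of a bounded IBC set are dense among its measurable partitions, and that relaxed in-block controllability characterizes the families of disjoint bounded regions that are limits in volume of IBC partitions. An example shows that the main result fails for $n=2$.
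\end{abstract}
\end{frontmatter}

\section{Introduction}
Controllers for present-day engineering systems are expected to respect safety constraints and to carry out tasks that are described in logical terms. A common approach to such specifications is hierarchical. The state space is divided into finitely many blocks, a plan is made on the graph of the blocks, and a low-level controller executes the plan. For this to work, the low level must be able to move from any point at which it enters a block to any point at which it may have to leave. \citet{CW95,CW98} guarantee this by requiring each block to be in-block controllable (IBC): any two states of the block are joined by a trajectory that stays in the block. For partitions with this property, controllability of the continuous system reduces to connectivity of a finite graph.

This theory takes the partition as given, and most of the later work concerns a single block. \citet{CL03} obtain controllability of a given region from local accessibility and recurrence properties, with applications to energy slices of Hamiltonian systems. \citet{HCTAC} reduce IBC of an affine system on a simplicial polytope to Kalman's rank test and linear programs at the vertices. \citet{HS16} construct one IBC polytope for controllable affine systems whose equilibria and input directions span the state space. For piecewise affine (PWA) systems, \citet{HC14} build hierarchical controllers from an IBC partition, while for nonlinear systems \citet{HC15} work with IBC covers instead. Having found IBC hard to satisfy, \citet{HC16} introduce relaxed in-block controllability (RIBC), in which the states of a region may be joined through a larger region. They present it as a first step toward extending the hierarchical results. To our knowledge, there is no general theorem on the existence of IBC partitions, and none that recovers a partition from a cover or from a family of RIBC regions.

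The difficulty is that overlaps cannot simply be cut away. If $U_1$ and $U_2$ are IBC, then $U_2\setminus\ol{U_1}$ need not be, since the drift may carry some of its states into $U_1$ under every input. Handing these states to $U_1$ creates states that cannot be reached from within $U_1$. A wall has to suit the blocks on both of its sides, in both directions of time. For polytopes, this is very restrictive. We show that a controllable affine system has two adjacent polytopes that are IBC with uniformly bounded inputs if and only if $\rank[B~AB]=n$ and $2m>n$ (Theorem~\ref{thm:rigid}). This excludes even a fully actuated point mass.

Our main result is that for general blocks, and in dimension $n\geq3$, overlaps can always be removed. For any locally accessible system, a finite IBC cover of a compact set can be shrunk to an IBC partition of a neighborhood of that set, with the same number of regions, the same graph and the same input constraints (Theorem~\ref{thm:main}). This applies to smooth systems satisfying the Lie rank condition, and to continuous PWA systems with controllable modes and an input set with nonempty interior. For analytic control-affine systems with the rank condition, unconstrained inputs and a nowhere vanishing input vector field, the walls can be made piecewise analytic (Theorem~\ref{thm:tame}). We deduce, again for locally accessible systems with $n\geq 3$, that every measurable partition of a bounded IBC set is approximated by IBC partitions, and that RIBC is exactly the closure of IBC with respect to volume. Thus the hierarchical theory need not be rebuilt for RIBC regions, since they can be replaced by true IBC blocks after an arbitrarily small change in volume.

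Two limitations should be stated. First, \citet{CW98} ask for piecewise analytic walls, and \citet{HC16} ask for inputs of uniformly bounded amplitude. We meet each requirement, but we do not prove that both can be met by the same partition. Second, our blocks may contain thin channels, and we give no lower bound on their width.

The proofs use several classical ideas. The compactness argument in Lemma~\ref{lem:skeleton} is familiar from the theory of control sets \citep{CK00}. Separating curves by general position when $n\geq3$ is a standard device in dynamics \citep{OU41}, and so is following an input vector field by large pulses in geometric control \citep{Jur97}. The limit in Section~\ref{sec:wild} resembles the construction of the lakes of Wada \citep{Yon17}. Our contribution is to combine them so that all the blocks remain controllable while no gap is left between them.

Section~\ref{sec:back} collects background material. Section~\ref{sec:ibc} defines IBC partitions and treats polytopic blocks. Section~\ref{sec:main} proves the main results, and Section~\ref{sec:ex} contains examples.

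{\em Notation}. \
For $K\subset\RR^n$, we write $\ol K$, $K^\circ$ and $\partial K$ for its closure, interior and boundary, and $\vol(K)$ for its Lebesgue measure. The notation $V\Subset U$ means that $\ol V$ is a compact subset of $U$, and $\triangle$ is the symmetric difference. The flow of a vector field $g$ is $e^{sg}$, and $e_1,\cdots,e_m$ is the standard basis of $\RR^m$.

\section{Background}
\label{sec:back}
We consider control systems
\begin{equation}
\label{eq:sys}
\dot x=f(x,u),\quad x\in\RR^n,\quad u\in\cU\subset\RR^m,
\end{equation}
where $f$ is locally Lipschitz on $\RR^n\times\RR^m$. An input is a bounded measurable function from a compact interval to $\cU$. We identify a trajectory with its image when convenient, and we write $x\steer_V y$ if some trajectory from $x$ to $y$ lies in $V$.

Two standard consequences of Gronwall's inequality are used throughout. For a fixed input, the solution through the state $w$ at time $t$ depends in a locally Lipschitz way on $(t,w)$. Also, every trajectory is a uniform limit of trajectories with piecewise constant inputs.

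\begin{definition}
The system \eqref{eq:sys} is locally accessible if for every open set $V$ and every $x\in V$, both $\{y:x\steer_V y\}$ and $\{y:y\steer_V x\}$ have nonempty interior.
\end{definition}

The \emph{rank condition} holds if the vector fields $f(\cdot,u)$, $u\in\cU$, are smooth and their Lie algebra spans $\RR^n$ at every point. It implies local accessibility in the following strong form.

\begin{theorem}[\citealp{Kre74}]
\label{thm:krener}
Suppose that the rank condition holds. For every open set $V$ and every $x\in V$, there are $u_1,\cdots,u_n\in\cU$ such that the trajectories in $V$ which start at $x$ and apply $u_1,\cdots,u_n$ in turn, each for at most one unit of time, have a set of end points with nonempty interior. The same holds in reversed time.
\end{theorem}

For the affine system
\begin{equation}
\label{eq:aff}
\dot x=Ax+Bu+a,\qquad \rank(B)=m\geq1,
\end{equation}
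the rank condition holds if $(A,B)$ is controllable and $\cU^\circ\neq\emptyset$. The next lemma, proved in the appendix, covers PWA systems.

\begin{lemma}
\label{lem:pwa}
Suppose that $\RR^n$ is subdivided by a finite polyhedral complex, and that on each closed $n$-dimensional cell $f(x,u)=A_kx+B_ku+a_k$ with $(A_k,B_k)$ controllable. If $\cU^\circ\neq\emptyset$, then \eqref{eq:sys} is locally accessible.
\end{lemma}

Piecewise analytic walls will be obtained under the following hypothesis.
\begin{itemize}
\item[(H)] $f(x,u)=f_0(x)+\sum_{j=1}^m u_jg_j(x)$ with real analytic vector fields, $\cU=\RR^m$, the rank condition holds, and $g:=g_1$ vanishes nowhere.
\end{itemize}
Under (H), a \emph{$g$-arc} is an integral curve of $g$ on a compact interval of positive length.

We need the following facts about subanalytic sets \citep{DM96}. A bounded set is subanalytic if it is defined by a first-order formula from semialgebraic sets, bounded subanalytic sets, and restrictions of analytic maps to compact semialgebraic sets. If only semialgebraic sets and polynomial maps occur, then it is semialgebraic. The boundary of a bounded open subanalytic set is a finite union of analytic submanifolds of dimension at most $n-1$.

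Finally, a set has Hausdorff dimension at most $n-1$ if and only if, for all $s>n-1$ and $\eta>0$, it can be covered by open balls whose diameters $d_l$ satisfy $\sum_l d_l^s<\eta$. Such a set has zero volume. We call a set \emph{thin} if it is a finite union of Lipschitz images of compact intervals. Points and trajectories are thin.

\section{In-Block Controllable Partitions}
\label{sec:ibc}
We first state the notions of \citet{CW98} and \citet{HC16} for general open sets.

\begin{definition}[IBC and RIBC]
Consider the system \eqref{eq:sys} and open sets $X\subset X'$. We say that $X$ is RIBC through $X'$ if $x\steer_{X'}y$ for all $x,y\in X$. We say that $X$ is IBC if it is RIBC through itself.
\end{definition}

IBC sets are thus always open, and the empty set is IBC. For polytopes, these terms refer to the interiors. The definitions in \citep{HC16} require \emph{uniformly bounded inputs}. They are the case where $\cU$ is a sufficiently large ball.

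\begin{definition}[IBC Partition]
An IBC partition of an open set $D$ is a finite family of pairwise disjoint, nonempty IBC sets $Y_1,\cdots,Y_N\subset D$, called blocks, such that $D\setminus\bigcup_iY_i$ has Hausdorff dimension at most $n-1$. There is a transition from $Y_i$ to $Y_j$ if some trajectory in $(\ol{Y_i}\cup\ol{Y_j})^\circ$ goes from $Y_i$ to $Y_j$.
\end{definition}

Since the blocks are IBC, every path of transitions can be realized from any state of its first block to any state of its last block.

The following result shows that polytopes are rarely suitable blocks. Two $n$-dimensional polytopes are \emph{adjacent} if their intersection has dimension $n-1$.

\begin{theorem}
\label{thm:rigid}
Consider the affine system \eqref{eq:aff} with $(A,B)$ controllable and $\cU=\RR^m$.
\begin{itemize}
\item[(i)] Suppose that the closure of a nonempty IBC set $Y$ is a finite union of polytopes. Then $\rank[B~AB~A^2B]=n$. If $Y$ is IBC with uniformly bounded inputs, then $\rank[B~AB]=n$.
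\item[(ii)] There exist two adjacent polytopes that are IBC with uniformly bounded inputs if and only if $\rank[B~AB]=n$ and $2m>n$.
\end{itemize}
\end{theorem}
\begin{pf}
(i) Let $\cB_k$ be the image of $[B~\cdots~A^{k-1}B]$. Take $k=2$ for the first claim and $k=1$ for the second. We may assume $\cB_k\neq\RR^n$. Let $\pi$ be the quotient map onto $\RR^n/\cB_k$. Along a trajectory in $Y$, the derivative of $\pi x$ is $\pi(Ax+a)$. This derivative is Lipschitz in time, with a constant independent of the trajectory. For $k=2$ the reason is that $\pi AB=0$, and for $k=1$ it is the bound on the inputs.

The convex hull $Q$ of $\pi\ol Y$ is a full-dimensional polytope. Let $h$ be a linear functional with maximum $c$ on $Q$. Every $x\in Y$ lies on a periodic trajectory in $Y$. Hence, for a constant $L$ independent of $x$,
\[
c\geq h\pi x+t\,h\pi(Ax+a)-Lt^2,\qquad t\in\RR.
\]
This inequality extends to $x\in\ol Y$ by continuity, and so
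\begin{equation}
\label{eq:tangent}
x\in\ol Y,~~h\pi x=c\quad\Longrightarrow\quad h\pi(Ax+a)=0.
\end{equation}
At a vertex of $Q$, the supporting functionals span the dual space. Therefore, each vertex of $Q$ is the image of a point of $\ol Y\cap\cO_k$, where $\cO_k:=\{x:Ax+a\in\cB_k\}$. Since $\cO_k$ is affine, $\pi\cO_k$ is the whole quotient space. Passing to the direction space of $\cO_k$, we see that every vector is a sum $v+b$ with $Av\in\cB_k$ and $b\in\cB_k$. Thus the image of $A$ lies in $\cB_{k+1}$, and controllability gives $\cB_{k+1}=\RR^n$.

(ii) Let $P_1,P_2$ be such polytopes. By (i), $\rank[B~AB]=n$, and so $2m\geq n$. Suppose that $2m=n$, and take $k=1$ above. The map $x\mapsto\pi(Ax+a)$ is onto, so $\dim\cO_1=m$. Hence $\pi$ is a bijection from $\cO_1$ onto the quotient space. The statement about vertices gives $\pi(P_i\cap\cO_1)=\pi P_i$. Moreover, the time average of a periodic trajectory in $P_i^\circ$ is a point of $P_i^\circ\cap\cO_1$. By convexity, $\pi(P_i^\circ\cap\cO_1)=(\pi P_i)^\circ$.

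Since $P_1^\circ\cap P_2^\circ=\emptyset$, it follows that $\pi P_1$ and $\pi P_2$ have disjoint interiors. They are separated by a hyperplane $\{h=c\}$, and $P_1\cap P_2$ lies in the hyperplane $\{x:h\pi x=c\}$. By \eqref{eq:tangent}, $h\pi(Ax+a)$ vanishes on $P_1\cap P_2$, hence on this whole hyperplane. Then $h\pi A$ is a multiple of $h\pi$, while $h\pi B=0$. This contradicts controllability.

Conversely, let $\rank[B~AB]=n$ and $2m>n$. After an affine feedback and affine changes of coordinates, the system consists of $n-m$ double integrators and $2m-n\geq1$ single integrators \citep{Bru70}. On bounded sets, these changes preserve uniform boundedness of the inputs. For a double integrator, the polygon $|x_1|+|x_2|\leq1$ is IBC with uniformly bounded inputs by Theorem~3.1 of \citep{HC16}. Indeed, two of its vertices are equilibria, and at the other two the input direction points into the interior. For a single integrator, every interval is IBC. Products of these sets are IBC, since each factor can wait at an interior equilibrium. Choosing $[-1,0]$ and $[0,1]$ in one single-integrator factor gives adjacent polytopes.
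\end{pf}

\begin{remark}
For a controllable system, $\rank[B~AB]=n$ is equivalent to the condition under which \citet{HS16} construct an IBC polytope. By (i), their condition is also necessary. By (ii), no fully actuated linear mechanical system has two adjacent IBC polytopes with uniformly bounded inputs, since there $2m=n$.
\end{remark}

\section{From Covers to Partitions}
\label{sec:main}
We now allow blocks of general shape, and state the two main results.

\begin{theorem}
\label{thm:main}
Consider a locally accessible system \eqref{eq:sys} with $n\geq3$. Let $U_1,\cdots,U_N$ be nonempty IBC sets, let $C_i\subset U_i$ be compact, and let $\epsilon>0$. Then there is an IBC partition $Y_1,\cdots,Y_N$ of an open set containing $\bigcup_iC_i$ such that:
\begin{itemize}
\item[(i)] $Y_i\Subset U_i$, $Y_i=(\ol{Y_i})^\circ$, and $\partial Y_i$ has Hausdorff dimension at most $n-1$.
\item[(ii)] $\vol(Y_i\setminus C_i)<\epsilon$.
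\item[(iii)] For $i\neq j$, there is a transition from $Y_i$ to $Y_j$ if and only if $U_i\cap U_j\neq\emptyset$.
\end{itemize}
\end{theorem}

The input set $\cU$ is the same in the hypothesis and in the conclusion. In particular, a uniform bound on the inputs is preserved. Any compact set covered by the $U_i$ is a union of compact sets $C_i\subset U_i$, so the theorem applies to every finite IBC cover of a compact set.

We say that an IBC set has \emph{bounded effort} if there is $L>0$ such that any two of its states are joined within it by a piecewise constant input with at most $L$ pieces, duration at most $L$, and $\int\|u\|\,dt\leq L$.

\begin{theorem}
\label{thm:tame}
Under the assumptions of Theorem~\ref{thm:main}, suppose also that (H) holds. Then the blocks can be chosen subanalytic and with bounded effort. For a controllable affine system with $\cU=\RR^m$, they can be chosen semialgebraic.
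\end{theorem}

If the sets $C_i$ overlap only in sets of zero volume, then $\vol(C_i\setminus Y_i)\leq\sum_{j\neq i}\vol(Y_j\setminus C_j)$. In that case, (ii) gives
\begin{equation}
\label{eq:symdiff}
\vol(Y_i\triangle C_i)<N\epsilon.
\end{equation}

Throughout this section, \eqref{eq:sys} is locally accessible and $n\geq3$. We first develop the tools common to the two proofs, and then treat the two cases separately.

\subsection{Modifying an IBC set}

\begin{lemma}
\label{lem:sat}
If $X$ is RIBC through $X'$, then there is an IBC set $U$ with $X\subset U\subset X'$.
\end{lemma}
\begin{pf}
Let $U$ be the union of all trajectories in $X'$ that begin and end in $X$. If a point of such a trajectory is moved slightly and the input is kept, the resulting trajectory is again of this kind. Hence $U$ is open. Within $U$, each state can be steered to $X$ and reached from $X$, and any two states of $X$ are joined.
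\end{pf}

\begin{lemma}
\label{lem:remove}
Let $Y$ be an IBC set.
\begin{itemize}
\item[(i)] The set $(\ol Y)^\circ$ is IBC. Under (H), it has bounded effort if $Y$ does.
\item[(ii)] If $\Gamma$ is thin, then $Y\setminus\Gamma$ is IBC.
\end{itemize}
\end{lemma}
\begin{pf}
(i) The set $Y$ is dense in $(\ol Y)^\circ$. By local accessibility, every state of $(\ol Y)^\circ$ can be steered to $Y$, and reached from $Y$, within $(\ol Y)^\circ$. Under (H), the rank condition already holds for the input values $0,e_1,\cdots,e_m$. By Theorem~\ref{thm:krener}, each of these two steps then needs only $n$ pieces with such values, each of duration at most one.

(ii) Let $x,y\in V:=Y\setminus\Gamma$. Choose nonempty open sets $O^+,O^-\subset V$ such that, within $V$, every state of $O^+$ is reachable from $x$, and every state of $O^-$ can be steered to $y$. Fix an input on $[0,T]$ that steers some state of $O^+$ to $O^-$ within $Y$. It does so for all initial states $z$ in a small ball in $O^+$.

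Let $\psi(t,w)$ be the state at time $0$ of the solution, under this input, that passes through $w$ at time $t$. The map $\psi$ is locally Lipschitz where it is defined. If the trajectory from $z$ meets $\Gamma$, then $z\in\psi([0,T]\times\Gamma)$. This set has Hausdorff dimension at most $2<n$. Hence some $z$ in the ball has a trajectory avoiding $\Gamma$, and $x\steer_Vy$.
\end{pf}

The next lemma says that all the long journeys needed by a compact set can be made along finitely many curves.

\begin{lemma}
\label{lem:skeleton}
Let $C\subset V\subset U$, where $C$ is compact, $V$ is open and $U$ is IBC. There is a thin set $\Gamma\subset U$ such that for every open set $W\supset V\cup\Gamma$, there is an IBC set $Z$ with $C\subset Z\subset W$. Under (H), $\Gamma$ can be chosen to contain no $g$-arc.
\end{lemma}
\begin{pf}
Let $x\in C$. All the trajectories in this paragraph lie in $V$. Choose a nonempty open set $O_1$ of states reachable from $x$, and a point $z\in O_1$. Then choose a nonempty open set $O_2\subset O_1$ of states that can be steered to $z$, and a nonempty open set $O^+$ of states reachable from $z$. An input that steers $x$ into $O_2$ also steers an open neighborhood $G$ of $x$ into $O_2$. So every state of $G$ can be steered, through $z$, to every state of $O^+$. Reversing time and shrinking $G$, we also obtain a nonempty open set $O^-$, every state of which can be steered to every state of $G$.

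Cover $C$ by finitely many such neighborhoods $G_1,\cdots,G_p\subset V$, with associated sets $O_\alpha^\pm$. For each pair $(\alpha,\beta)$, choose a trajectory $\gamma_{\alpha\beta}$ in $U$ from $O_\alpha^+$ to $O_\beta^-$. Let $\Gamma$ be the union of these trajectories. Then $\bigcup_\alpha G_\alpha$ is RIBC through any open set $W\supset V\cup\Gamma$, and Lemma~\ref{lem:sat} gives $Z$.

Now assume (H). The requirements on $\gamma_{\alpha\beta}$ are stable under small perturbations, so we may take its input piecewise constant. Let $\mathcal N$ be the set of pairs $(x,u)$ for which $f(x,u)$ and $g(x)$ are linearly independent. This set is open. It is also dense, for otherwise all the fields $f(\cdot,u)$ would be multiples of $g$ on some open set, against the rank condition.

For each $l$, the starting point and input value of the $l$-th piece depend submersively on the initial state and the input values of $\gamma_{\alpha\beta}$. Hence, after a further small perturbation, every piece starts in $\mathcal N$. Suppose that $\Gamma$ contained a $g$-arc. We may assume that it is a line segment in an analytic chart in which $g$ is constant. Some piece meets this segment infinitely often. By analyticity, that piece runs along the line on a time interval. By analyticity again, its velocity is parallel to $g$ at all times, including its starting time. This is a contradiction.
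\end{pf}

\begin{lemma}
\label{lem:exhaust}
Let $U$ be IBC, $C\subset U$ compact, and $\epsilon>0$. There is an IBC set $Z$ with $C\subset Z\Subset U$ and $\vol(\ol Z\setminus C)<\epsilon$. Under (H), $Z$ can be chosen subanalytic and with bounded effort.
\end{lemma}
\begin{pf}
Choose an open set $V$ with $C\subset V\Subset U$ and $\vol(\ol V\setminus C)<\epsilon$. Let $\Gamma$ be given by Lemma~\ref{lem:skeleton}. Since $\Gamma$ is compact and has zero volume, there is a finite union $W$ of open balls with $\ol V\cup\Gamma\subset W\Subset U$ and $\vol(\ol W\setminus C)<\epsilon$. Lemma~\ref{lem:skeleton} now proves the first claim.

Under (H), use Theorem~\ref{thm:krener} at each appeal to accessibility in the previous proof. Let $G$ be a finite union of open balls with $C\subset G\subset\bigcup_\alpha G_\alpha$. Any two states of $G$ are then joined in $W$ by a piecewise constant input of bounded duration, whose sequence of values comes from a finite list. Choose $\tau>0$ so that the flows for these values are defined near $\ol W\times[0,\tau]$. By concatenating the sequences and repeating values, we get a single sequence $u_1,\cdots,u_q$ such that each of these inputs applies $u_1,\cdots,u_q$ in turn, for durations in $[0,\tau]$.

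Let $Z$ be the union of all trajectories of this form that lie in $W$ and begin and end in $G$. As in Lemma~\ref{lem:sat}, $Z$ is open and contains $G$. Any two of its states are joined within $Z$ by parts of three such trajectories, so $Z$ is IBC with bounded effort. Finally, $Z$ is defined by a first-order formula from $G$, $W$ and finitely many flows restricted to $\ol W\times[0,\tau]$. Hence it is subanalytic.
\end{pf}

By Lemma~\ref{lem:exhaust}, we may always take $Z\Subset W$ in Lemma~\ref{lem:skeleton}. We now reduce the main results to the following statement.
\begin{itemize}
\item[(P)] If IBC sets $U_1,\cdots,U_N$ cover a compact set $K$, then there are pairwise disjoint IBC sets $Y_i\subset U_i$, possibly empty, whose closures cover $K^\circ$ and whose boundaries have Hausdorff dimension at most $n-1$.
\end{itemize}

\begin{lemma}
\label{lem:reduce}
Statement (P) implies Theorem~\ref{thm:main}. If (H) holds and the sets in (P) can be chosen subanalytic with bounded effort, or semialgebraic, then so can the blocks.
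\end{lemma}
\begin{pf}
For each ordered pair $(i,j)$ with $U_i\cap U_j\neq\emptyset$, including $i=j$, choose a closed ball $Q_{ij}\subset U_i\cap U_j$. Take these balls pairwise disjoint, with total volume less than $\epsilon/2$. By local accessibility, $Q_{ij}^\circ$ contains a trajectory $\sigma_{ij}$ from a point $p_{ij}$ to a different point $q_{ij}$.

For each such pair, remove $\sigma_{ij}$ from $U_l$ for all $l\notin\{i,j\}$. If $i\neq j$, also remove $q_{ij}$ from $U_i$ and $p_{ij}$ from $U_j$. The resulting sets $\tilde U_l$ are IBC by Lemma~\ref{lem:remove}(ii). Next, remove all the sets $Q_{ij}^\circ$ from every $C_l$. Then add to $C_i$ the closed half of $Q_{ij}$ nearer to $p_{ij}$, and to $C_j$ the closed half nearer to $q_{ij}$. The resulting compact sets satisfy $\tilde C_l\subset\tilde U_l$, and their union contains every $C_l$ and every $Q_{ij}$.

By Lemma~\ref{lem:exhaust}, there are IBC sets $\hat U_l$ with $\tilde C_l\subset\hat U_l\Subset\tilde U_l$ whose closures exceed $C_l$ by a volume less than $\epsilon$. Apply (P) to these sets and to a compact neighborhood $K\subset\bigcup_l\hat U_l$ of $\bigcup_l\tilde C_l$. Replace each resulting set by the interior of its closure. This keeps the sets disjoint and does not enlarge their boundaries. By Lemma~\ref{lem:remove}(i) they remain IBC, and the additional properties in the statement are preserved. We obtain sets $Y_l$ satisfying (i) and (ii). The open set $D:=(\bigcup_l\ol{Y_l})^\circ$ contains $K^\circ$, and $D\setminus\bigcup_lY_l\subset\bigcup_l\partial Y_l$.

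The point $p_{ij}\in D$ lies in no $\ol{Y_l}$ with $l\neq i$, and so $p_{ij}\in Y_i$. Likewise $q_{ij}\in Y_j$, and $\sigma_{ij}\subset(\ol{Y_i}\cup\ol{Y_j})^\circ$. Hence the blocks are nonempty and the required transitions exist. Conversely, a transition from $Y_i$ to $Y_j$ implies by connectedness that $\ol{Y_i}\cap\ol{Y_j}\neq\emptyset$, and so $U_i\cap U_j\neq\emptyset$.
\end{pf}

\subsection{Unconstrained inputs}
\label{sec:tame}
Under (H), short large pulses move the state along $g$ in either direction. We therefore build disjoint IBC cores which together meet every $g$-arc of a fixed small duration starting in $K$. Each state is then assigned to the first core that it meets along $g$.

\textbf{Proof of Theorem \ref{thm:tame}:}
We prove (P) with subanalytic sets of bounded effort. By Lemma~\ref{lem:exhaust}, there are IBC sets $U_i'\Subset U_i$ that cover $K$. Choose $\delta>0$ such that $e^{sg}x$ is defined and lies in $U_i$ whenever $x\in\ol{U_i'}$ and $|s|\leq\delta$.

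Say that an open set $H$ \emph{screens} $K$ if it meets the arc $\{e^{sg}x:0\leq s\leq\delta\}$ for every $x\in K$. We use two facts.
\begin{itemize}
\item[(a)] If $H$ screens $K$ and a closed set $\Gamma$ contains no $g$-arc, then $H\setminus\Gamma$ screens $K$.
\item[(b)] If a union of open sets $H_1,\cdots,H_N$ screens $K$, then there are compact sets $L_i\subset H_i$ such that $\bigcup_iL_i^\circ$ screens $K$.
\end{itemize}
Fact (a) holds since an arc that meets $H$ has a subarc in $H$. Fact (b) follows from compactness of $K$, since the states whose arc meets a given open ball form an open subset of $K$.

\emph{Step 1: A disjoint screen.} Cover $K$ by open sets $R_1,\cdots,R_p$, each relatively compact in some $U_i'$. Take each $R_l$ to be a round ball whose closure lies in a chart in which $g$ is constant. A $g$-arc meets each $\partial R_l$ in a finite set. By (a), the union of the pairwise disjoint open sets $R_l\setminus\bigcup_{l'<l}\ol{R_{l'}}$ screens $K$. Grouping these sets, we obtain pairwise disjoint open sets $H_i\subset U_i'$ whose union screens $K$.

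\emph{Step 2: Making the screen IBC.} We modify the sets $H_i$ in $N$ rounds, keeping the properties just stated. Suppose that $H_1,\cdots,H_{k-1}$ are already IBC. By (b), there is a compact set $L_k\subset H_k$ such that $L_k^\circ\cup\bigcup_{j\neq k}H_j$ screens $K$. Apply Lemma~\ref{lem:skeleton} to $L_k\subset H_k\subset U_k'$, and let $\Gamma\subset U_k'$ be the resulting thin set, which contains no $g$-arc. By (a) and (b), there are open sets
\[
H_j'\Subset H_j\setminus\Gamma,\qquad j\neq k,
\]
such that $L_k^\circ\cup\bigcup_{j\neq k}H_j'$ screens $K$. For $j<k$, we can take $H_j'$ to be IBC by Lemmas~\ref{lem:remove}(ii) and~\ref{lem:exhaust}. The open set $U_k'\setminus\bigcup_{j\neq k}\ol{H_j'}$ contains $H_k\cup\Gamma$. It therefore contains an IBC set $H_k'\supset L_k$. Replacing each $H_i$ by $H_i'$ completes round $k$.

After the last round, all the $H_i$ are IBC. By (b) and Lemma~\ref{lem:exhaust}, there are subanalytic IBC sets $Z_i\Subset H_i$ with bounded effort whose union screens $K$. These are the cores. Their closures are pairwise disjoint.

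\emph{Step 3: Filling the gaps.} Let $Y_i$ be the set of states $x$ for which there is $s\in[0,\delta]$ such that
\begin{equation}
\label{eq:shadow}
e^{sg}x\in Z_i,\qquad e^{tg}x\notin\bigcup_{j\neq i}\ol{Z_j}\quad(0\leq t\leq s).
\end{equation}
This set is open, bounded and subanalytic, and $Z_i\subset Y_i\subset U_i$. The sets $Y_i$ are pairwise disjoint. Indeed, suppose that $x$ satisfied \eqref{eq:shadow} for $i$ and for $j\neq i$, with times $s_i\leq s_j$. Then $e^{s_ig}x\in Z_i$ would violate the condition for $j$.

Their closures cover $K$. Given $x\in K$, let $s\leq\delta$ be the first time at which $e^{sg}x$ lies in the closure of a core, say in $\ol{Z_i}$. Up to and including time $s$, the arc avoids the closures of the other cores. So $e^{-sg}z\in Y_i$ for all $z\in Z_i$ close enough to $e^{sg}x$. Hence $x\in\ol{Y_i}$.

It remains to show that $Y_i$ is IBC. Let $x$ and $s$ satisfy \eqref{eq:shadow}. The arc $\{e^{tg}x:0\leq t\leq s\}$ lies in $Y_i$. Apply the input $\lambda e_1$ for the time $s/\lambda$, starting at $x$. After rescaling time, the trajectory is an integral curve of $g+f_0/\lambda$, and so it converges uniformly to this arc as $\lambda\to\infty$. For large $\lambda\geq1$, it stays in $Y_i$ and ends in $Z_i$. Similarly, the trajectory of duration $s/\lambda$ that ends at $x$ under the input $-\lambda e_1$ stays in $Y_i$ and starts in $Z_i$. Each of these pulses has duration and $L^1$ norm at most $\delta$. Since $Z_i$ is IBC with bounded effort, so is $Y_i$. Lemma~\ref{lem:reduce} now gives the first claim.

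For a controllable affine system, first apply a linear feedback that makes $A$ nilpotent. This does not change the set of trajectories, because $\cU=\RR^m$. All the flows used above and in Lemma~\ref{lem:exhaust} are then polynomial in time and state, and so the sets $Z_i$ and $Y_i$ are semialgebraic. \hfill$\Box$

\subsection{Arbitrary input constraints}
\label{sec:wild}
Without pulses, there may be no direction in which the state can move both ways. We instead approach each block from inside and from outside by IBC sets. Fix a compact set $K$. A \emph{stage} is a family of IBC sets $Z_i\Subset U_i$, $i=1,\cdots,N$, such that
\[
K\subset\bigcup_iU_i,\qquad \ol{Z_i}\cap\ol{U_j}=\emptyset\quad(i\neq j).
\]
The set $Z_i$ has been assigned to block $i$ for good, while $U_i$ is the territory that the block may still use.

\begin{lemma}
\label{lem:stage}
Let $(Z_i,U_i)$ be a stage, $s>n-1$ and $\eta>0$. There is a stage $(Z_i',U_i')$ with $Z_i\subset Z_i'$ and $U_i'\subset U_i$, such that $\bigcup_i(\ol{U_i'}\setminus Z_i')$ is covered by finitely many balls whose diameters satisfy $\sum_ld_l^s<\eta$.
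\end{lemma}
\begin{pf}
We first shrink the outer sets. Choose finite unions of open balls $R_i$ with $\ol{Z_i}\subset R_i\Subset U_i$ and $K\subset\bigcup_iR_i$. Let $\Sigma$ be the union of the boundary spheres of all these balls, and define
\[
G_i:=R_i\setminus\bigcup_{j<i}\ol{R_j}.
\]
The sets $G_i$ are open and pairwise disjoint, with $\ol{Z_i}\subset G_i$ and $\partial G_i\subset\Sigma$. They cover $\bigcup_iR_i\setminus\Sigma$, and so their closures cover $K$.

Cover $\Sigma$ by finitely many open balls with $\sum_ld_l^s<\eta/2$, and call their union $\Omega_1$. Apply Lemma~\ref{lem:skeleton} to
\[
\ol{G_i}\subset(G_i\cup\Omega_1)\cap U_i\subset U_i,
\]
and let $\Gamma_i$ be the resulting thin set. Cover $\bigcup_i\Gamma_i$ by finitely many further open balls with $\sum_ld_l^s<\eta/2$. Let $\Omega$ be the union of both families of balls. We obtain IBC sets $U_i'$ with
\begin{equation}
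\label{eq:outer}
\ol{G_i}\subset U_i'\Subset(G_i\cup\Omega)\cap U_i.
\end{equation}
Let $E_i:=\ol{Z_i}\cup(\ol{G_i}\setminus\Omega)$, a compact subset of $G_i$. For $j\neq i$, the set $\ol{U_j'}$ misses $\ol{Z_i}$ since it lies in $U_j$. It misses $\ol{G_i}\setminus\Omega$ since it lies in $G_j\cup\Omega$. Thus
\begin{equation}
\label{eq:inv}
K\subset\bigcup_iU_i',\quad E_i\subset U_i',\quad E_i\cap\ol{U_j'}=\emptyset~~(i\neq j).
\end{equation}

Next, we enlarge the inner sets in $N$ rounds. During the rounds, the IBC sets $U_i'$ may shrink and the compact sets $E_i$ may grow, but \eqref{eq:inv} is maintained. In round $k$, let $V:=U_k'\setminus\bigcup_{j\neq k}\ol{U_j'}$. Apply Lemma~\ref{lem:skeleton} to $E_k\subset V\subset U_k'$, and let $\Gamma\subset U_k'$ be the resulting thin set.

For $j\neq k$, the set $U_j'\setminus\Gamma$ is IBC by Lemma~\ref{lem:remove}(ii), and it contains $E_j$ by \eqref{eq:inv}. Together, these sets cover the compact set $K\setminus U_k'$. By Lemma~\ref{lem:exhaust}, we can replace each $U_j'$, $j\neq k$, by an IBC set that is relatively compact in $U_j'\setminus\Gamma$ and contains $E_j$, in such a way that $K\setminus U_k'$ is still covered. After this replacement, the open set $W:=U_k'\setminus\bigcup_{j\neq k}\ol{U_j'}$ contains $V\cup\Gamma$. Hence there is an IBC set $Z_k'$ with $E_k\subset Z_k'\Subset W$. Replace $E_k$ by $\ol{Z_k'}$. Then \eqref{eq:inv} holds again.

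After round $N$, \eqref{eq:inv} says that $(Z_i',U_i')$ is a stage. Since $Z_i'$ contains $\ol{Z_i}$ and $\ol{G_i}\setminus\Omega$, the right-hand inclusion in \eqref{eq:outer} gives $\ol{U_i'}\setminus Z_i'\subset\Omega$.
\end{pf}

\textbf{Proof of Theorem \ref{thm:main}:}
By Lemma~\ref{lem:reduce}, it suffices to prove (P). Start from the stage $(\emptyset,U_i)$. For $k=1,2,\cdots$, apply Lemma~\ref{lem:stage} with $s=n-1+1/k$ and $\eta=1/k$ to obtain stages $(Z_i^k,U_i^k)$. Define $Y_i:=\bigcup_kZ_i^k$. An increasing union of IBC sets is IBC, and the sets $Y_i$ are pairwise disjoint.

For every $k$, we have $Z_i^k\subset Y_i\subset U_i^k$, and therefore
\[
\Big(K\setminus\bigcup_iY_i\Big)\cup\bigcup_i\partial Y_i~\subset~\bigcup_i\big(\ol{U_i^k}\setminus Z_i^k\big).
\]
Fix $s>n-1$. The balls covering the right-hand side have diameters less than one, and so $\sum_ld_l^s<1/k$ for all large $k$. Thus the left-hand side has Hausdorff dimension at most $n-1$. In particular it has empty interior, and $K^\circ\subset\bigcup_i\ol{Y_i}$. \hfill$\Box$

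\subsection{Consequences for hierarchical control}
We first show that a given IBC set can be partitioned exactly, with blocks that are prescribed up to a small volume.

\begin{theorem}
\label{thm:dense}
Consider a locally accessible system \eqref{eq:sys} with $n\geq3$. Let $D$ be a nonempty bounded IBC set, let $X_1,\cdots,X_N$ be a partition of $D$ into measurable sets, and let $\epsilon>0$. Then $D$ has an IBC partition $Y_1,\cdots,Y_N$ with $\vol(Y_i\triangle X_i)<\epsilon$ for all $i$. If (H) holds and $D$ is subanalytic, then the blocks can be chosen subanalytic.
\end{theorem}
\begin{pf}
Let $\eta:=\epsilon/(3N)$. Choose compact sets $F_i\subset X_i$ with $\sum_i\vol(X_i\setminus F_i)<\eta$, and a nonempty IBC set $U$ with $\bigcup_iF_i\subset U\Subset D$. Let $L\subset D$ be a compact neighborhood of $\ol U$. For $i\geq2$, choose open sets $V_i$ with $F_i\subset V_i\Subset U$ and $\vol(\ol{V_i}\setminus F_i)<\eta$.

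Apply Theorem~\ref{thm:main}, or Theorem~\ref{thm:tame}, with tolerance $\eta$ and with
\[
U_1=D,\qquad C_1=L\setminus\bigcup_{i\geq2}V_i,
\]
and $U_i=U$, $C_i=\ol{V_i}$ for $i\geq2$. The resulting blocks satisfy $\vol(Y_i\setminus X_i)<2\eta$, and their closures cover $L$.

Let $Y_1^*:=D\setminus\bigcup_{i\geq2}\ol{Y_i}$. This set contains $Y_1$ and $D\setminus\ol U$. Since $Y_1=(\ol{Y_1})^\circ$, we have $Y_1^*\cap L^\circ\subset Y_1$. For $x\in Y_1^*\setminus L^\circ$, follow a trajectory in $D$ from $x$ to $U$. Just before it first meets $\ol U$, it lies in $L^\circ\setminus\ol U\subset Y_1$, and until then it stays in $Y_1^*$. In the same way, $x$ is reachable from $Y_1$ within $Y_1^*$. So $Y_1^*$ is IBC, and $Y_1^*,Y_2,\cdots,Y_N$ is an IBC partition of $D$.

Since $\vol(D\setminus U)<\eta$, we have $\vol(Y_1^*\setminus X_1)<3\eta$. The argument for \eqref{eq:symdiff} now bounds each symmetric difference by less than $3N\eta$.
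\end{pf}

\begin{remark}
Each block again satisfies the assumptions made on $D$. Therefore, any finite nested sequence of measurable partitions of $D$ is approximated by a nested sequence of IBC partitions. In particular, IBC hierarchies of every depth exist.
\end{remark}

Next, we identify RIBC as the closure of IBC.

\begin{theorem}
\label{thm:closure}
Consider a locally accessible system \eqref{eq:sys} with $n\geq3$. Let $X_1,\cdots,X_N$ be pairwise disjoint, nonempty, bounded open sets, and let $X_i'\supset X_i$ be open. The following are equivalent.
\begin{itemize}
\item[(i)] Each $X_i$ is RIBC through $X_i'$.
\item[(ii)] For every $\epsilon>0$, there is an IBC partition $Y_1,\cdots,Y_N$ of some open set, with $Y_i\subset X_i'$ and $\vol(Y_i\triangle X_i)<\epsilon$ for all $i$.
\end{itemize}
\end{theorem}
\begin{pf}
Assume (i). Lemma~\ref{lem:sat} gives IBC sets $U_i$ with $X_i\subset U_i\subset X_i'$. Apply Theorem~\ref{thm:main} to compact sets $C_i\subset X_i$ of nearly full volume, and use \eqref{eq:symdiff}.

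Assume (ii), and let $x,y\in X_i$. Within $X_i$, there are a nonempty open set $O^+$ reachable from $x$ and a nonempty open set $O^-$ that can be steered to $y$. If $\epsilon$ is smaller than both of their volumes, then $Y_i$ meets both sets. Hence $x\steer_{X_i'}y$.
\end{pf}

In the setting of \citep{HC16}, we can also cover the given regions completely, including their common facets.

\begin{corollary}
\label{cor:affine}
Consider the affine system \eqref{eq:aff} with $(A,B)$ controllable and $n\geq3$. Let $X_i\subset X_i'$, $i=1,\cdots,N$, be $n$-dimensional polytopes, where the $X_i$ have disjoint interiors. Suppose that each $X_i$ is RIBC through $X_i'$ with inputs $\|u\|\leq M$. Then for every $\epsilon>0$, some open neighborhood of $\bigcup_iX_i$ has an IBC partition with inputs $\|u\|\leq M+\epsilon$, such that $Y_i$ lies in the $\epsilon$-neighborhood of $X_i'$ and $\vol(Y_i\triangle X_i)<\epsilon$. Without the input bound, the blocks can be chosen semialgebraic.
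\end{corollary}
\begin{pf}
By inserting round trips, any two states of $X_i^\circ$ can be joined through $X_i'^\circ$ in a time $T\geq2$. Add to such a trajectory a solution of $\dot z=Az+Bv$ that goes from $z_0$ to $0$ during $[0,1]$, rests at $0$, and goes to $z_1$ during $[T-1,T]$. By controllability, this can be done with $\|z\|,\|v\|<\epsilon$ whenever $\|z_0\|,\|z_1\|<r$, for some $r\in(0,\epsilon)$ independent of the trajectory.

Hence the open $r$-neighborhood of $X_i$ is RIBC through the open $\epsilon$-neighborhood of $X_i'$, with $\cU$ the closed ball of radius $M+\epsilon$. Now apply Lemma~\ref{lem:sat}, Theorem~\ref{thm:main} with $C_i=X_i$ and tolerance $\epsilon/N$, and \eqref{eq:symdiff}. For the last claim, use Theorem~\ref{thm:tame} with $\cU=\RR^m$.
\end{pf}

Thus the sufficient conditions for RIBC in \citep{HC16}, checked for one polytope at a time, certify the existence of an IBC partition when $n\geq3$. No compatibility condition between neighboring polytopes is needed.

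\section{Examples}
\label{sec:ex}
We give two applications of the main results, and then show that the restriction on the dimension is necessary.

\begin{example}
Consider a point mass $\ddot q=u$ in the plane, so that $n=4$ and $m=2$. Divide a rectangular workspace into unit squares $S_i$, and let $X_i:=S_i\times[-1,1]^2$ in the coordinates $(q,\dot q)$. By Theorem~\ref{thm:rigid}(ii), no two adjacent polytopes of any shape are both IBC with uniformly bounded inputs.

For $r>0$, let $X_i':=(S_i+[-r,r]^2)\times[-1,1]^2$. With $|u_1|,|u_2|\leq1/(2r)$, the braking distance in each coordinate is less than $r$. So every state of $X_i^\circ$ can be brought to rest, and reached from rest, within $X_i'^\circ$. The rest states are joined by slow motions. Hence $X_i$ is RIBC through $X_i'$.

Corollary~\ref{cor:affine} gives an IBC partition with uniformly bounded inputs and one block for each square. The block $Y_i$ differs from $X_i$ by an arbitrarily small volume, and it lies arbitrarily close to $X_i'$. \demo
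\end{example}

\begin{example}
Consider a vehicle with constant speed and bounded turning rate,
\[
\dot x_1=\cos x_3,\quad \dot x_2=\sin x_3,\quad \dot x_3=u,\quad |u|\leq1.
\]
This system has no equilibria, and it satisfies the rank condition. Any two positions and headings can be joined \citep{Dub57}, and a full circle changes $x_3$ by $\pm2\pi$. Hence $\RR^3$ is IBC.

By Lemma~\ref{lem:exhaust}, the box $[0,1]^2\times[-\pi,\pi]$ lies in a bounded IBC set. The translates of this set in $(x_1,x_2)$ are also IBC. By Theorem~\ref{thm:main}, any finite grid of such boxes is approximated in volume by an IBC partition that respects $|u|\leq1$. The diameters of the blocks are bounded independently of the size of the grid, and there are transitions in both directions between the blocks of neighboring boxes. \demo
\end{example}

\begin{example}
Consider the double integrator $\dot x_1=x_2$, $\dot x_2=u$, with
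\begin{align*}
U_1&:=\{x:|x_1|/3+|x_2|<1\}, & C_1&:=\{(\pm2,0)\},\\
U_2&:=\{x:|x_1|+|x_2|/3<1\}, & C_2&:=\{(0,\pm2)\}.
\end{align*}
Both $U_1$ and $U_2$ are IBC, as in the proof of Theorem~\ref{thm:rigid}(ii). Suppose that the closures of IBC sets $Y_1\subset U_1$ and $Y_2\subset U_2$ cover $C_1\cup C_2$. Since $C_1$ misses $\ol{U_2}$, it lies in $\ol{Y_1}$. Thus $Y_1$ contains a path that crosses the square $[-1,1]^2$ from left to right. Likewise, $Y_2$ contains a path that crosses it from bottom to top. These paths meet, and so $Y_1\cap Y_2\neq\emptyset$. Therefore, Theorems~\ref{thm:main} and~\ref{thm:tame} fail for $n=2$. \demo
\end{example}

\section{Conclusion}
We have studied the existence of the partitions on which IBC hierarchical control is based. For affine systems with uniformly bounded inputs, adjacent polytopic blocks require $\rank[B~AB]=n$ and $2m>n$. In contrast, for every locally accessible system of dimension at least three, a finite IBC cover of a compact set can be turned into an IBC partition with the same graph, and disjoint bounded RIBC regions are limits in volume of IBC blocks. We obtained partitions that keep arbitrary input constraints and, under (H), partitions with piecewise analytic walls. It remains open whether piecewise analytic walls and a uniform bound on the input amplitude can always be achieved together.

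\section*{Appendix}
\textbf{Proof of Lemma \ref{lem:pwa}:}\\
Let $V$ be open and $x\in V$. Each state lies in the relative interior of exactly one face of the complex. Among the states $y$ with $x\steer_Vy$, choose one whose face $F$ has the largest dimension. In a small ball $V'\subset V$ centered at $y$, each state lies either in $F$ or in the relative interior of a face of larger dimension. By the choice of $y$, every trajectory that starts at $y$ and stays in $V'$ remains in $F$. It therefore solves the affine equation of an $n$-dimensional cell containing $F$.

Fix a closed ball in $\cU^\circ$. For small $T>0$, all the trajectories from $y$ with inputs in this ball stay in $V'$ during $[0,T]$. They coincide with those of a controllable affine system, and so their end points form a set with nonempty interior. The same argument applies in reversed time. \hfill$\Box$

\end{document}
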